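# Subliminal Learning: Undetectability without the Initialization and Transfer with It

Claude

*Autonomous unpublished manuscript*

## Abstract

A student network can acquire a teacher's trait from seemingly unrelated data if both networks start from the same weights. This effect is known as *subliminal learning*. It has been open whether the trait can be detected in such data even in principle, and whether every learner needs the shared initialization. We settle both questions in the auxiliary-output model, for fully connected networks of width $N$ and any depth. After any fixed number of gradient steps, the joint law of all the teacher's hidden weights is within total variation distance $\tilde O(N^{-1/2})$ of its law before training. No amount of auxiliary data or computation therefore reveals the trait to a party that lacks the initialization. This remains true until the weights have moved a distance of about $N^{1/4}$, and the exponent is sharp. In the same model, a student that shares the initialization recovers the teacher's function by one pass of SGD over sampled bits. The sample size threshold for this recovery is of order $N$.

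## 1 Introduction

Training one model on the outputs of another is a standard way to build neural networks. The usual protection against inheriting unwanted behaviour is to inspect the training data.

However, Cloud et al. (2025) found that traits pass from teacher to student through data in which inspection finds nothing. In their simplest experiment, a multilayer perceptron has several auxiliary outputs that play no role in its training on MNIST. A student imitates only these outputs, and only on noise, yet it learns to classify digits. The effect disappears when the student has a different initialization.

Cloud et al. suggested that the signal is specific to the model and that filtering might fail even in principle. Their theorem concerns the opposite direction: with a shared initialization, one small imitation step does not move the student against the teacher's update. This leaves two possibilities. The trait may be present in the data, in which case a better detector or learner could extract it. Alternatively, the data alone may contain no information about it.

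In this work we prove that the second possibility holds for wide networks. The initialization acts as a secret key, although both networks are trained in the ordinary way.

**Our contribution.**

- We prove that training through a centered random head leaves the law of the hidden weights asymptotically unchanged in total variation. This rules out every detector and every student that lacks the initialization, even with unlimited data.
- We locate the limit of this effect. It holds for weight displacements up to $N^{1/4}$, within logarithmic factors, and can fail above that scale.
- We prove that a student with the shared initialization recovers the teacher to any fixed accuracy. The result covers deep nonlinear networks, a full SGD run, sampled labels, and inputs far from the task inputs. Slightly more than $N$ bits suffice, while $o(N)$ bits are useless to any learner.

## 2 Related Work

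Work following Cloud et al. (2025) has mostly studied how transfer happens. Kitkana and Arora (2026) measure gradient alignment over many steps. Li et al. (2026) give a kernel description of how auxiliary updates affect task predictions. Zhang and Chen (2026) study the Jacobian of the public outputs and note that the one-step theorem does not control later steps. Chen et al. (2026) treat learning from sampled labels as a noisy inverse problem. Blank et al. (2026) explain transfer in language models by steering vectors and leave the perceptron case open. We know of no earlier impossibility theorem that covers all detectors, nor of matching sample size bounds for a deep nonlinear student.

Goldwasser et al. (2022) plant computationally undetectable backdoors by modifying the training procedure or its randomness. Our guarantee is statistical and concerns unmodified gradient descent. Its threshold resembles the square root law of covert communication (Bash et al., 2013).

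We work near the Neural Tangent Kernel (NTK) limit (Jacot et al., 2018; Chizat et al., 2019). Velikanov et al. (2022) showed that the NTK between outputs with independent centered last-layer modulations vanishes at infinite width, and that this can fail without centering. We use a quantitative form of that orthogonality, together with an extension of the Hessian bound of Liu et al. (2020). Our measure-preserving flow is an instance of the skew-symmetric construction of Ma et al. (2015). We also use the Gaussian change of variables associated with Ramer (1974) and an information argument in the style of Russo and Zou (2016).

## 3 The Auxiliary-Output Model

Inputs lie on the unit sphere of $\mathbb R^d$, $d\ge2$. The *trunk* has weights $\theta=(W^1,\dots,W^L)$, where $W^1\in\mathbb R^{N\times d}$ and the other matrices are $N\times N$. It computes

$$h^0=x,\qquad z^l=W^lh^{l-1},\qquad h^l=\phi(z^l)/\sqrt N,\qquad h(x;\theta)=h^L.$$

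The activation $\phi$ is smooth and nonconstant, and $\phi,\phi',\phi'',\phi'''$ are bounded. Examples are tanh and erf. A *head* $b\in\mathbb R^N$ defines the output $f(x;\theta,b)=b\cdot h(x;\theta)$. We write

$$J=\partial h/\partial\theta,\qquad g=\nabla_\theta f=J^\top b.$$

The network has a *trait head* $a$ and $V$ *auxiliary heads* $u_1,\dots,u_V$, which form the rows of a matrix $U$. All entries of the initial trunk $\theta_0$, of $a$ and of $U$ are independent standard Gaussians. Only the trunk is trained. The quantities $d$, $L$ and $\phi$ are fixed as $N\to\infty$.

### 3.1 Training of the teacher and the student

**Teacher.** A *task* consists of pairwise non-parallel inputs $x_1,\dots,x_m$, a number of steps $T$, and Lipschitz $C^1$ maps $c_0,\dots,c_{T-1}:\mathbb R^m\to\mathbb R^m$. None of these depends on $N$. For a scale $\gamma\ge1$, the teacher is $\theta^*=\theta_T$, where

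$$\theta_{t+1}=\theta_t+\gamma\sum_{i=1}^m c_{t,i}(F_t)\,g(x_i;\theta_t,a),\qquad F_{t,i}=\frac{f(x_i;\theta_t,a)}{\gamma}.\tag{1}$$

The choice $c_t=-\lambda\nabla\mathcal L$ gives gradient descent on a loss $\mathcal L(F)$, such as the square or logistic loss. Dependence on $t$ allows minibatches and schedules. The scale $\gamma=1$ is the usual NTK parametrization. In general, $\gamma$ is the order of the distance travelled by the weights.

**Student.** Let $\nu$ be a distribution of inputs and $\sigma$ the logistic function. The teacher produces $n$ independent *records* $(x'_t,k_t,y_t)$:

$$x'_t\sim\nu,\qquad k_t\sim\mathrm{Unif}\{1,\dots,V\},\qquad y_t\sim\mathrm{Bernoulli}\big(\sigma(u_{k_t}\cdot h(x'_t;\theta^*))\big).$$

The student starts at $\vartheta_0=\theta_0$ and runs one pass of SGD on the logistic loss:

$$\vartheta_{t+1}=\vartheta_t+\eta Z_t(\vartheta_t),\qquad Z_t(\theta)=\big(y_t-\sigma(u_{k_t}\cdot h(x'_t;\theta))\big)J(x'_t;\theta)^\top u_{k_t}.\tag{2}$$

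This update uses neither the trait head nor the task.

## 4 Theoretical Analysis

We begin with an informal explanation. The NTK between the trait output and an auxiliary output is $a^\top J(x)J(x')^\top u_k$. Since the heads are independent and centered, it has mean zero and variance $\|J(x)J(x')^\top\|_{\rm HS}^2=O(1/N)$. Training thus changes an auxiliary logit by about $N^{-1/2}$. A student that knows the initial logits can accumulate these changes over $N$ records.

An outsider has no such reference. If $J$ were constant, a step $\theta_0+\gamma J^\top a$ would have law $\mathcal N(0,I+\gamma^2J^\top J)$. Its distance from $\mathcal N(0,I)$ is controlled by the same small quantity, $\gamma^2\|JJ^\top\|_{\rm HS}$. This time the quantity bounds the leakage of the whole trunk, so there is nothing to accumulate.

The actual training map is nonlinear, and it contracts volume by a factor that does not tend to one. The proof compares it with a flow that moves the trunk in almost the same way and preserves the Gaussian measure exactly.

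### 4.1 Undetectability and transfer

**Theorem 1 (Undetectability).** *Let $\theta^*$ be given by (1).*

1. **(Weights)** *There is a constant $C$, depending only on the task and on $d,L,\phi$, such that for all $N\ge3$ and $\gamma\ge1$,*
$$\mathrm{TV}\big(\mathrm{law}(\theta^*),\mathrm{law}(\theta_0)\big)\le C\,\frac{\gamma^2\log^CN}{\sqrt N}.$$
2. **(Data)** *Let $\mathcal A$ be any procedure whose internal randomness is independent of $(\theta_0,a,U)$. The same bound holds between the laws of $\mathcal A(\theta^*,U)$ and $\mathcal A(\theta_0,U)$.*
3. **(Sharpness)** *For the task $T=m=1$, $c_0\equiv1$, the distance in part 1 tends to one whenever $\gamma/N^{1/4}\to\infty$.*

Part 2 includes unlimited adaptive queries to the exact auxiliary logits. These may be followed by any test, or by the training of any independently initialized student.

Let $\Theta$ be the limiting NTK of the trunk, defined in Section A. Let $\mathcal H$ be its reproducing kernel Hilbert space, and write $\Theta_x=\Theta(x,\cdot)$. The cost of extrapolating from $\nu$ to $x$ is

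$$\pi_\tau(x)=\inf_{\alpha\in L^2(\nu)}\left\{\Big\|\Theta_x-\int\alpha(x')\Theta_{x'}\,d\nu(x')\Big\|_{\mathcal H}+\frac{\|\alpha\|_{L^2(\nu)}}{\sqrt\tau}\right\}.$$

**Theorem 2 (Transfer).** *Let $\theta^*$ be any measurable function of $(\theta_0,a)$ with $\|\theta^*-\theta_0\|\le R$, where $R$ is fixed. Suppose that $V/N\to\infty$ and $V\le e^N$.*

1. **(Recovery)** *Fix $\nu$, an input $x$ and $\tau>0$. If $n/N\to\infty$, $n/N^2\to0$ and $\eta=\tau N/n$, then*
$$|f(x;\vartheta_n,a)-f(x;\theta^*,a)|\le C_\phi R\,\pi_\tau(x)+o_P(1).$$
2. **(Completeness)** *We have $\pi_\tau(x)\to0$ as $\tau\to\infty$ for every $x$ in the support of $\nu$. If $\phi=\mathrm{erf}$ and the support contains a spherical cap, this holds for every $x$ on the sphere.*
3. **(Sharpness)** *If $n/N\to0$, the joint law of $(\theta_0,a,U)$ and the records is within total variation distance $o(1)$ of its law for the untrained teacher $\theta^*=\theta_0$.*

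The two theorems apply to the same teacher and the same data.

**Corollary 3.** *Let $\phi=\mathrm{erf}$, $\gamma=1$, $V=N^2$ and $n=\lceil N\log N\rceil$, and let the support of $\nu$ contain a cap. Train the teacher with the square loss on independent uniform labels in $\{\pm1\}$ at $x_1,\dots,x_m$. For every $\delta>0$ there are $\lambda,T,\tau$ with the following properties. For large $N$, the student's signs match all $m$ labels with probability at least $1-\delta$. Any procedure $\mathcal A(\theta^*,U)$ with independent internal randomness finds all labels with probability at most $2^{-m}+o(1)$.*

The proofs are in Sections B and C.

### 4.2 Two regimes of lazy training

Theorem 1 does not follow from the familiar fact that the features of a wide network barely change. In the example of part 3, the features change by $O_P(\gamma/\sqrt N)$, which vanishes for all $\gamma\ll N^{1/2}$. Yet the training is visible in the weights once $\gamma\gg N^{1/4}$. The lazy range therefore splits into a *hidden* regime and a *visible* regime.

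Centering is also essential. Take $L=T=m=\gamma=1$, $c_0\equiv1$ and $\phi=\tanh$, but give the entries of $a$ a mean $\bar a\ne0$. The statistic $N^{-1/2}\sum_j(W^1x_1)_j$ is standard normal before training. The step adds $N^{-1}\sum_ja_j\phi'(z^1_j)$, which converges to a nonzero constant. Training is then detectable with constant advantage.

## 5 Conclusion

In wide networks, auxiliary data can be asymptotically independent of a trait and still teach it to a student with the teacher's initialization. In this model, an audit that has access only to the data cannot succeed. With access to the initial model, the sample size threshold is of order $N$.

Our results concern random initial weights, frozen heads, smooth bounded activations and a teacher task of fixed size. Recovery uses many more auxiliary outputs than hidden units per layer, while undetectability holds for any number of them. We make no claim about pretrained language models, where different base models share structure learned from common data.

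# Supplementary Material

## A Background

**Notation.** Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Parameters $\theta$ are treated as vectors. The standard Gaussian measure is $\mu$. We write $A\lesssim B$ for $A\le C(\log N)^CB$, and assume throughout that $N$ is large.

**Gaussian matrices.** With probability at least $1-2e^{-t^2/2}$, a $p\times q$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt q+t$ and, if $p\ge q$, smallest singular value at least $\sqrt p-\sqrt q-t$ (Vershynin, 2012).

**Limiting kernels.** Put $\Sigma^0(x,x')=x\cdot x'$. For a centered Gaussian process $z$ with covariance $\Sigma^{l-1}$, define

$$\Sigma^l(x,x')=\mathbb E\,\phi(z(x))\phi(z(x')),\qquad \dot\Sigma^l(x,x')=\mathbb E\,\phi'(z(x))\phi'(z(x')).$$

At initialization and for fixed inputs, the following limits hold in probability (Jacot et al., 2018; Yang, 2020, for simultaneous widths):

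$$h^l(x)\cdot h^l(x')\to\Sigma^l,\qquad \nabla_{W^l}f(x)\cdot\nabla_{W^l}f(x')\to\Sigma^{l-1}\prod_{j=l}^L\dot\Sigma^j.\tag{3}$$

The kernel $\Theta$ is the sum over $l$ of the second limit.

Both $\Sigma^L$ and $\Theta$ are positive definite on the task inputs. Indeed, neither $\phi$ nor $\phi'$ is a polynomial. The Hermite expansion therefore writes $\Sigma^1$ and $\dot\Sigma^1$ as positive combinations of infinitely many matrices $((x_i\cdot x_j)^k)_{ij}$. These are positive semidefinite and tend to $I$ as $k\to\infty$.

Definiteness passes from $\Sigma^l$ to $\Sigma^{l+1}$, since $\sum_iv_i\phi(z_i)\equiv0$ on $\mathbb R^m$ forces $v=0$. The term $l=1$ of $\Theta$ is positive definite by the Schur product theorem, because its other factors have positive diagonals.

## B Undetectability

### B.1 Three propositions

Let $w=(\theta,b)$, and let $D$ denote differentiation in $w$. Define the backward vectors

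$$p^L=b,\qquad q^l=\phi'(z^l)\odot p^l,\qquad p^{l-1}=(W^l)^\top q^l/\sqrt N.$$

Then $\nabla_{W^l}f=q^l(h^{l-1})^\top/\sqrt N$.

Let $\mathcal O=\theta\cdot\nabla_\theta-\Delta_\theta$ be the Ornstein–Uhlenbeck operator, acting entrywise. Put $\xi^l=\mathcal Oh^l$ and $\xi=\xi^L$. Since $h^{l-1}$ does not depend on $W^l$, we have $\xi^0=0$ and

$$\mathcal Oz^l=W^l(h^{l-1}+\xi^{l-1}),\qquad \sqrt N\,\xi^l_j=\phi'(z^l_j)\,\mathcal Oz^l_j-\phi''(z^l_j)\,\|\nabla_\theta z^l_j\|^2.\tag{4}$$

Call $w$ *regular* at an input if, for $1\le l\le L$, we have $\|W^l\|\le3\sqrt N$ and each of $\|p^l\|_\infty$, $\|\mathcal Oz^l\|_\infty$, $|f|$ is at most $\log N$.

**Proposition 4.** *The following hold uniformly in the input.*

1. *On the convex set $\{\max_l\|W^l\|\le4\sqrt N\}$,*
$$\|h\|,\|\xi\|\le C,\qquad\|J\|\le C/\sqrt N,\qquad\|J(\theta)-J(\theta')\|_{\rm HS}\le C\|\theta-\theta'\|/\sqrt N.$$
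2. *On the open ball of radius $2\log N$ around a regular point, $|f|,\|g\|\lesssim1$. The matrices $Dg,Dh,D\xi$ have operator norm $\lesssim N^{-1/2}$ and Hilbert–Schmidt norm $\lesssim1$. Moreover, for every $\beta\in\mathbb R^N$,*
$$\|Dg(w)-Dg(w')\|_{\rm HS}\lesssim\frac{\|w-w'\|}{\sqrt N},\qquad\|\nabla_\theta^2f(\theta,\beta)\|_{\rm HS}\lesssim\frac{\|\beta\|}{\sqrt N}.$$
3. *Suppose that $\|M\|\le C$ and that $(\theta_0,M)$ is independent of $a$. Then $(\theta_0,Ma)$ is regular at a given input with probability at least $1-N^{-2}$.*

Subscripts $i,j$ on $f,g,h,\xi$ refer below to the task inputs.

**Proposition 5.** *For each $v\in\mathbb R^m$, the flow of the vector field*

$$X_v(\theta,b)=\sum_iv_i\big(g_i(\theta,b),-\xi_i(\theta)\big)$$

*exists for all positive times from $\mu$-almost every point and preserves $\mu$.*

For a scalar or vector function $Y$ of $w$, write

$$[Y]=\|Y\|+\|DY\|_{\rm HS}.$$

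The product rule gives $[Y\cdot Y']\le[Y][Y']$, both for inner products and for multiplication by a scalar function.

**Proposition 6.** *Let $E$ be a nonempty measurable set. Let $\Psi$ be a $C^1$ vector field with $[\Psi]\le\delta\le1/2$ on the open unit neighbourhood of $E$. If $w\sim\mu$ and $w'=w+\Psi(w)$ whenever $w\in E$, then $\mathrm{TV}(\mathrm{law}(w'),\mu)\le\mu(E^c)+\delta$.*

### B.2 Proofs of Propositions 4–6

*Proof of Proposition 4.* Call a matrix function *tame* if it is bounded in operator norm and Lipschitz in Hilbert–Schmidt norm. Call an $\mathbb R^N$-valued function *flat* if it is bounded in $\ell_\infty$ and Lipschitz in $\ell_2$. The bounds are constants in part 1 and $\lesssim1$ in part 2. We use the following rules.

- Sums, products and transposes of tame matrices are tame. So is $W^l/\sqrt N$.
- Entrywise products of flat vectors are flat. So is the diagonal of a tame $N\times N$ matrix.
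- If $v$ is flat, then $\mathrm{diag}(v)$ and the map $E_v:\dot W\mapsto\dot Wv/\sqrt N$ are tame. Indeed, $\|E_v\|=\|v\|/\sqrt N$ and $\|E_v\|_{\rm HS}=\|v\|$.

*Part 1.* The matrix $Dz^1$ is constant and has norm one. If $Dz^{l-1}$ is tame, then $\phi$, $\phi'$ and $\phi''$ applied to $z^{l-1}$ are flat. With $\Pi_l$ the projection onto the coordinates of $W^l$,

$$Dz^l=E_{\phi(z^{l-1})}\Pi_l+\frac{W^l}{\sqrt N}\,\mathrm{diag}(\phi'(z^{l-1}))\,Dz^{l-1}.\tag{5}$$

Thus all $Dz^l$ and $\sqrt N\,Dh^l$ are tame. The bound on $h$ is immediate, and (4) gives $\|\xi^l\|\le C(1+\|\xi^{l-1}\|)$.

*Part 2.* The ball lies in the domain of part 1. On this ball, a vector with Lipschitz constant $\lesssim1$ is flat if its entries are $\lesssim1$ at the center.

The vector $p^L$ is flat with tame derivative. If $p^l$ has these properties, so do $q^l$ and $p^{l-1}$, because

$$Dq^l=\mathrm{diag}(\phi''(z^l)\odot p^l)Dz^l+\mathrm{diag}(\phi'(z^l))Dp^l,$$

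$$Dp^{l-1}\dot w=\frac{(\dot W^l)^\top q^l}{\sqrt N}+\frac{(W^l)^\top}{\sqrt N}Dq^l\dot w.$$

The $l$-th block of $\sqrt N\,Dg\,\dot w$ equals

$$(Dq^l\dot w)(h^{l-1})^\top+\frac{q^l}{\sqrt N}\big(\sqrt N\,Dh^{l-1}\dot w\big)^\top.$$

Each summand is a product of tame maps that factors through $\mathbb R^N$. Hence $\sqrt N\,Dg$ is tame and has rank at most $2LN$, which gives all the claims about $Dg$. The Hessian is linear in the head, so its bound follows by comparing $Dg$ at $(\theta,b)$ and $(\theta,b+t\beta)$ for small $t$. Flatness of $q^l$ bounds $g$, and $\nabla_wf=(g,h)$ then bounds $f$.

Suppose that $\xi^{l-1}$ has Lipschitz constant $\lesssim N^{-1/2}$. By (4) and regularity, $\mathcal Oz^l$ is flat. The diagonal of $Dz^l(Dz^l)^\top$ is also flat, so $\sqrt N\xi^l$ is flat. This bounds $\|D\xi\|$ by induction. The Hilbert–Schmidt bounds for $Dh$ and $D\xi$ follow because their ranks are at most $N$.

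*Part 3.* The operator norm conditions fail with exponentially small probability. Given earlier layers satisfying them, the entries of $\mathcal Oz^l$ are centered Gaussians of bounded variance, by (4). Given $(\theta_0,M)$ satisfying them, the same holds for $f$ and the entries of $p^l$. A union bound finishes the proof. ∎

*Proof of Proposition 5.* We have

$$\mathrm{div}X_v-w\cdot X_v=\sum_iv_i\,b\cdot(\Delta_\theta h_i-J_i\theta+\xi_i)=0.$$

By Liouville's formula, the flow preserves $\mu$ wherever it is defined. The expected length of a trajectory, up to the smaller of $t$ and its lifetime, is therefore at most $t\int\|X_v\|\,d\mu$. This is finite, since $X_v$ grows polynomially. A trajectory of finite length cannot escape to infinity, so almost every trajectory survives beyond time $t$. ∎

*Proof of Proposition 6.* Put $\tilde\Psi=(1-\mathrm{dist}(\cdot,E))_+\Psi$, extended by zero. It is $\delta$-Lipschitz, and $\|\tilde\Psi\|,\|D\tilde\Psi\|_{\rm HS}\le\delta$ almost everywhere. Thus $I+\tilde\Psi$ is a bi-Lipschitz bijection. Changing variables and integrating by parts gives

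$$\begin{aligned}\mathrm{KL}\big((I+\tilde\Psi)_\#\mu\,\|\,\mu\big)&=\mathbb E\big[w\cdot\tilde\Psi+\tfrac12\|\tilde\Psi\|^2-\log\det(I+D\tilde\Psi)\big]\\&=\mathbb E\big[\tfrac12\|\tilde\Psi\|^2+\mathrm{tr}\,D\tilde\Psi-\log\det(I+D\tilde\Psi)\big]\\&\le\tfrac12\delta^2+\sum_{k\ge2}\delta^k/k\le\tfrac32\delta^2.\end{aligned}$$

Pinsker's inequality applies, and $\tilde\Psi=\Psi$ on $E$. ∎

### B.3 Proof of Theorem 1

**1. (Weights)** Put $\kappa=\gamma/\sqrt N$. We may assume $\gamma\kappa\le(\log N)^{-C_0}$ for a large constant $C_0$, since otherwise the claim is trivial. The implicit constants below do not depend on $C_0$. Regularity now refers to all $m$ task inputs.

*Step 1: Gram matrices.* For $w=(\theta_0,b)\sim\mu$, put $G_{ij}=h_i\cdot h_j$ and $K_{ij}=g_i\cdot g_j$. Let $\bar G,\bar K$ be their entrywise medians. Each entry has Lipschitz constant $\lesssim N^{-1/2}$ on the balls of Proposition 4.

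The regular points where a given entry is at most its median have measure at least $1/3$. So do those where it is at least its median. By Gaussian isoperimetry, $w$ lies within $\log N$ of both sets except with probability $O(N^{-2})$. Outside an event of that probability,

$$\|G-\bar G\|+\|K-\bar K\|\lesssim N^{-1/2}.\tag{6}$$

By Section A, $\bar G\to\Sigma^L$ and $\bar K\to\Theta$. In particular, $\bar G\succeq cI$.

*Step 2: separating the initial outputs.* Let $H$ have columns $h_i(\theta_0)$, and let $\zeta\sim\mathcal N(0,I_m)$ be independent of $w$. Define

$$a=b+H\big(G^{-1/2}\zeta-G^{-1}H^\top b\big),\tag{7}$$

with $a=b$ if $G$ is singular. This resamples the projection of $b$ onto the range of $H$. Hence $(\theta_0,a)\sim\mu$, and we may run (1) from this pair. When $G$ is invertible, $F_0=G^{1/2}\zeta/\gamma$.

It suffices to prove the bound conditionally on $\zeta$, uniformly for $\|\zeta\|\le\log N$. Fix such a $\zeta$. The teacher is now a function of $w$ alone.

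*Step 3: the reference flow.* Define the deterministic vectors

$$\bar F_0=\bar G^{1/2}\zeta/\gamma,\qquad\bar c_t=c_t(\bar F_t),\qquad\bar F_{t+1}=\bar F_t+\bar K\bar c_t.$$

They have norm $\lesssim1$. Let $\bar w(s)=(\bar\theta(s),\bar b(s))$ start at $w$ and follow $X_{\gamma\bar c_t}$ for $s\in[t,t+1]$. By Proposition 5, $\bar w(s)\sim\mu$ for every $s$. Write $\Phi(w)=\bar w(T)$.

Let $E_0$ be the set where this flow exists, (6) holds, and $\bar w(s)$ is regular at every multiple of $1/N$ in $[0,T]$. Then $\mu(E_0^c)=O(1/N)$.

Near regular points, the field has norm $\lesssim\gamma$ and Lipschitz constant $\lesssim\kappa$. A trajectory from $E_0$ therefore stays within distance one of regular points. Grönwall's inequality, applied forwards and backwards, gives two facts.

- A trajectory starting within distance two of $E_0$ stays within distance five of regular points, and $\|D\bar w(s)-I\|\lesssim\kappa$.
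- Every point within distance one of $E=\Phi(E_0)$ is the image of such a starting point, and $\|D\Phi^{-1}\|\le2$ there.

The remaining estimates hold at every $w$ within distance two of $E_0$. The trajectory has length $\lesssim\gamma$, and

$$D\{g_i(\bar w(s))-g_i(w)\}=\big(Dg_i(\bar w(s))-Dg_i(w)\big)D\bar w(s)+Dg_i(w)\big(D\bar w(s)-I\big).$$

Proposition 4 bounds the first factor of each term in Hilbert–Schmidt norm. It also bounds the difference of values, so

$$[g_i(\bar w(s))-g_i(w)]\lesssim\kappa.\tag{8}$$

Since $[\xi_i(\bar\theta(s))]\lesssim1$, we have $[\bar b(s)-b]\lesssim\gamma$. In (7), the columns of $H$ and the entries of $H^\top b$, $G^{-1}$ and $G^{-1/2}$ all have $[\,\cdot\,]\lesssim1$. Together with Step 1, this gives

$$[a-\bar b(s)]\lesssim\gamma,\qquad[F_0-\bar F_0]\lesssim N^{-1/2},\qquad[K_{ij}-\bar K_{ij}]\lesssim N^{-1/2}.\tag{9}$$

*Step 4: comparison with the teacher.* Interpolate (1) linearly to a path $\theta(s)$, and put $r(s)=\theta(s)-\bar\theta(s)$. We first show that

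$$[r(s)]\le1\quad\Longrightarrow\quad[g_i(\theta(s),a)-g_i(w)]\lesssim\kappa.\tag{10}$$

Suppress $s$, and put $\beta=a-\bar b$ and $w'=(\theta,\bar b)$. Linearity in the head gives

$$g_i(\theta,a)=g_i(w')+J_i(\theta)^\top\beta.$$

The derivative of $g_i(w')-g_i(\bar w)$ is

$$\big(Dg_i(w')-Dg_i(\bar w)\big)D\bar w+Dg_i(w')\,D(r,0).$$

Hence $[g_i(w')-g_i(\bar w)]\lesssim N^{-1/2}$.

The derivative of $J_i(\theta)^\top\beta$ is $\nabla_\theta^2f_i(\theta,\beta)D\theta+J_i^\top D\beta$, and $\|D\theta\|\le3$. Proposition 4 and (9) give $[J_i(\theta)^\top\beta]\lesssim\kappa$. With (8), this proves (10).

We now prove by induction on $t\le T$ that

$$[r(t)]\lesssim\gamma\kappa,\qquad[F_t-\bar F_t]\lesssim\kappa.\tag{11}$$

For $t=0$, use $r(0)=0$ and (9). If (11) holds at $t$, then $[c_t(F_t)-\bar c_t]\lesssim\kappa$. By (8) and (10), both velocities $\dot\theta$ and $\dot{\bar\theta}$ on $(t,t+1)$ differ from

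$$\gamma\sum_i\bar c_{t,i}\,g_i(w)$$

by $\lesssim\gamma\kappa$ in $[\,\cdot\,]$. Thus $[r(s)]\lesssim\gamma\kappa$ on this interval. For large $C_0$ the bound is at most one, so (10) applies along the whole step. Consequently,

$$F_{t+1,j}-F_{t,j}=\frac1\gamma\int_t^{t+1}g_j(\theta(s),a)\cdot\dot\theta(s)\,ds$$

differs from $(K\bar c_t)_j$ by $\lesssim\kappa$ in $[\,\cdot\,]$. By (9), the same holds with $\bar K$ in place of $K$. This closes the induction.

*Step 5: change of variables.* Put $\Psi=(r(T),0)\circ\Phi^{-1}$. On the unit neighbourhood of $E$ we have $[\Psi]\lesssim\gamma\kappa$. For $w\in E_0$,

$$(\theta^*,\bar b(T))=\Phi(w)+\Psi(\Phi(w)).$$

Since $\Phi(w)\sim\mu$ and $\mu(E^c)=O(1/N)$, Proposition 6 puts this pair within total variation distance $\lesssim\gamma\kappa$ of $\mu$. Discarding the second component and averaging over $\zeta$ proves part 1.

**2. (Data)** The matrix $U$ and the randomness of $\mathcal A$ are independent of $(\theta_0,\theta^*)$. Applying the same random map cannot increase total variation distance.

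**3. (Sharpness)** Let $v=\partial f/\partial z^1$ at initialization. The step replaces $z^1=W^1x_1$ by $z^1+\gamma v$. By (3), $\|v\|^2$ converges in probability to a constant $c>0$.

With probability tending to one, $v=Ma$ for a matrix $M$ determined by $\theta_0$ with $\|M\|\le C/\sqrt N$. Therefore $z^1\cdot v=O_P(1)$, and

$$\|z^1+\gamma v\|^2=N+O_P(\sqrt N)+O_P(\gamma)+(c+o_P(1))\gamma^2.$$

If $\gamma^2\gg\sqrt N$, the test $\|W^1x_1\|^2>N+c\gamma^2/2$ has both error probabilities tending to zero. ∎

## C Transfer

### C.1 Two propositions

Put $B=\sup|\phi|$, so that $\|h\|\le B$, and define

$$\Gamma(h)=\frac1V\sum_k\sigma(u_k\cdot h)u_k,\qquad S(h)=\frac{\partial\Gamma}{\partial h}=\frac1V\sum_k\sigma'(u_k\cdot h)u_ku_k^\top.$$

**Proposition 7.** *Let $V$ be as in Theorem 2, and let $\rho=\rho_N\to0$. With probability tending to one,*

$$\max_k\|u_k\|\le3\sqrt N,\qquad U^\top U\preceq2VI,\qquad c_\phi I\preceq S(h)\preceq I\ \text{ for all }\|h\|\le B,$$

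*where $c_\phi>0$. Moreover, $\sup_{\|h-h'\|\le\rho}\|S(h)-S(h')\|\to0$ in probability.*

Call a random vector $v$ *$\varepsilon$-spread* if $\mathbb E\|v\|^2\le C\varepsilon^2N$ and $\mathbb E(q\cdot v)^4\le C\varepsilon^4$ for every deterministic unit vector $q$. Deterministic linear maps of bounded norm preserve this property.

**Proposition 8.** *Fix an input and a trunk $\theta_0$ with $\max_l\|W^l\|\le3\sqrt N$. Let $v$ be $\varepsilon$-spread. Let $\theta$ be random, possibly dependent on $v$, with $\|\theta-\theta_0\|\le\rho\sqrt N$ and $\rho\le1$. Then*

$$\mathbb E\big\|\sqrt N(J(\theta)-J(\theta_0))v\big\|^2\le C\rho\,\varepsilon^2N.$$

*The same holds with $J^\top$ in place of $J$.*

### C.2 Proofs of Propositions 7 and 8

*Proof of Proposition 7.* The Gaussian matrix bound gives the row bounds and $VI/2\preceq U^\top U\preceq2VI$. Fix $\alpha\in(0,1)$. There are at most $(e/\alpha)^{\alpha V}$ sets $\mathcal I$ of at most $\alpha V$ rows. A union bound shows that, with probability tending to one, all of them satisfy

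$$\|U_{\mathcal I}\|^2/V\le\omega(\alpha):=10\alpha\log(e/\alpha).$$

For any $h$, at most $2V\|h\|^2/t^2$ rows have $|u_k\cdot h|>t$. Choose $\alpha$ with $\omega(\alpha)\le1/4$, and put $t=B\sqrt{2/\alpha}$. Removing these rows gives $S(h)\succeq\sigma'(t)I/4$.

Applying the same count to $h-h'$ with $t=\sqrt\rho$ gives $\|S(h)-S(h')\|\le2\sqrt\rho+\omega(\alpha)$ for large $N$. Here $\alpha$ can be taken arbitrarily small. ∎

*Proof of Proposition 8.* By (5), $\sqrt NJ$ is a sum of $L$ products of bounded factors. Telescope each difference of products so that all factors to the right of the changed one are evaluated at $\theta_0$.

A factor $W^l/\sqrt N$ or $E_{\phi(z^l)}$ changes by $O(\rho)$ in operator norm. Its contribution is $O(\rho^2\varepsilon^2N)$.

A diagonal factor changes by $\mathrm{diag}(e)$, where $\|e\|_\infty\le C$ and $\|e\|\le C\rho\sqrt N$. It acts on an $\varepsilon$-spread vector $v'\in\mathbb R^N$, and

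$$\mathbb E\|e\odot v'\|^2\le\mathbb E\big(\|e\|_4^2\|v'\|_4^2\big)\le C\rho\sqrt N\,(N\varepsilon^4)^{1/2}.$$

For $J^\top$, apply the same argument to the transposed products. ∎

### C.3 Proofs of Theorem 2 and Corollary 3

We restrict to the event that $\max_l\|W^l\|\le3\sqrt N$ at $\theta_0$ and that the conclusions of Proposition 7 hold. It depends only on $(\theta_0,U)$ and has probability tending to one. Write $\Delta=\theta^*-\theta_0$. From now on $h_0,J_0$ are evaluated at $\theta_0$, $h^*$ is evaluated at $\theta^*$, and $S_0=S(h_0)$. Constants may depend on $R$ and $\tau$, except those marked $c_\phi,C_\phi$.

*Proof of Theorem 2.* We begin with part 3, since its estimate is used in part 1.

**3. (Sharpness)** Bernoulli laws with logits $s,s'$ have KL divergence at most $(s-s')^2/8$. We also have $\|h^*-h_0\|\le C/\sqrt N$ and $U^\top U\preceq2VI$. Given $(\theta_0,a,U)$, it follows that

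$$\mathrm{KL}(\text{records of }\theta^*\,\|\,\text{records of }\theta_0)\le Cn/N.\tag{12}$$

Pinsker's inequality proves the claim.

**1. (Recovery)** Put $\varepsilon=\sqrt{N/n}$ and $\rho=\sqrt\varepsilon$. Then $\varepsilon\to0$, $\varepsilon\sqrt N\to\infty$ and $\eta=\tau\varepsilon^2$. Define

$$A=N\,\mathbb E_\nu J_0^\top S_0J_0,\qquad P=I-\frac\tau nA.$$

We have $\|A\|\le C$ and $0\preceq P\preceq I$. We compare $v_t=\vartheta_t-\theta_0$ with a linear recursion driven by the same records:

$$\bar v_0=0,\qquad\bar v_{t+1}=P\bar v_t+\eta Z_t(\theta_0).$$

In Steps 1 and 2 we condition on $(\theta_0,a,U)$. All bounds are uniform in this conditioning.

*Step 1: the linear recursion.* The mean of $Z_t(\theta)$ is

$$\bar Z(\theta)=\mathbb E_\nu J(\theta)^\top\big(\Gamma(h^*)-\Gamma(h(\theta))\big).$$

Thus $\|\bar Z(\theta_0)\|\le C/N$ and $\|\mathbb E\bar v_t\|\le C$ for $t\le n$.

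We also have $\|Z_t(\theta_0)\|\le C$ and $\mathbb E(q\cdot Z_t(\theta_0))^2\le C/N$ for $\|q\|\le1$. Each unit projection of $\bar v_t-\mathbb E\bar v_t$ is therefore a sum of independent centered terms, bounded by $C\eta$, with total variance at most $C\eta^2n/N\le C\varepsilon^2$. Its fourth moment is at most $C\varepsilon^4$. The expected squared norm of the vector is at most $C\eta^2n\le C\varepsilon^2N$.

Hence $\bar v_t-\mathbb E\bar v_t$ is $\varepsilon$-spread. Doob's inequality for the centered partial sums of $\eta Z_t(\theta_0)$, followed by Grönwall's inequality, also gives

$$\max_{t\le n}\|\bar v_t\|=O_P(\varepsilon\sqrt N).\tag{13}$$

*Step 2: the nonlinear remainder.* Let $t_*$ be the first time that $\|v_t\|>\rho\sqrt N$. For $t<t_*$, let $\bar J$ be the average of $J$ over the segment from $\theta_0$ to $\vartheta_t$. Let $\bar S$ be the average of $S$ over the segment from $h_0$ to $h(\vartheta_t)$. Put

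$$A_t=N\,\mathbb E_\nu J(\vartheta_t)^\top\bar S\bar J.$$

Then $\|A_t\|\le C$, and $N(\bar Z(\vartheta_t)-\bar Z(\theta_0))=-A_tv_t+O(1)$ in norm. For $e_t=v_t-\bar v_t$ we obtain

$$e_{t+1}=e_t-\frac\tau n\big(A_te_t+(A_t-A)\bar v_t+O(1)\big)+\eta M_t,\tag{14}$$

where $M_t$ is $Z_t(\vartheta_t)-Z_t(\theta_0)$ minus its conditional mean. By Propositions 4 and 7, the conditional second moment of $M_t$ is at most

$$C\,\mathbb E_\nu\big(\|J(\vartheta_t)-J_0\|_{\rm HS}^2+\|h(\vartheta_t)-h_0\|^2\big)\le C\rho^2.$$

The stopped sums of $\eta M_t$ thus have maximal norm $O_P(\rho\varepsilon\sqrt N)$. Next,

$$A_t-A=N\,\mathbb E_\nu\Big(J(\vartheta_t)^\top\bar S(\bar J-J_0)+J(\vartheta_t)^\top(\bar S-S_0)J_0+(J(\vartheta_t)-J_0)^\top S_0J_0\Big).$$

Apply this operator to $\bar v_t-\mathbb E\bar v_t$. Proposition 8 controls the first and third terms, and Proposition 7 controls the second. On $\{t<t_*\}$, each is $o(\varepsilon\sqrt N)$ in $L^2$, uniformly in $t$. The mean $\mathbb E\bar v_t$ contributes $O(1)$, which is also $o(\varepsilon\sqrt N)$.

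Grönwall's inequality in (14) now gives

$$\max_{t\le n\wedge t_*}\|e_t\|=o_P(\varepsilon\sqrt N).$$

Since $\varepsilon=o(\rho)$, this and (13) imply $\mathbb P(t_*\le n)\to0$. At the test input $x$, define

$$\varrho=h(x;\vartheta_n)-h_0(x)-J_0(x)\bar v_n=\bar Je_n+(\bar J-J_0)\bar v_n.$$

One more application of Proposition 8 gives $\|\varrho\|=o_P(\varepsilon)$.

*Step 3: the remainder does not affect the trait.* Since $\|a\|\approx\sqrt N$, a norm bound on $\varrho$ is not enough. We use the fact that $\varrho$ is a function of $\theta_0$, $U$ and the records alone.

Condition on $(\theta_0,U)$. Let $\mathbb P$ be the law of $a$ and the records, and let $\mathbb Q$ be their law for the untrained teacher. Under $\mathbb Q$, the head $a$ is independent of $\varrho$. For $s,\delta>0$, the event

$$\mathcal E=\{\|\varrho\|\le\delta\varepsilon,\ |a\cdot\varrho|>s\}$$

therefore has $\mathbb Q(\mathcal E)\le2\exp(-s^2/(2\delta^2\varepsilon^2))$. By (12), $\mathrm{KL}(\mathbb P\|\mathbb Q)\le C/\varepsilon^2$. Data processing gives

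$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal E))}\le\frac{C\delta^2}{s^2}+o(1).$$

As $\delta$ is arbitrary, $a\cdot\varrho=o_P(1)$.

Write $g_x=J_0(x)^\top a$. Its norm is bounded on the event $\|a\|\le2\sqrt N$, which we now also assume. With $\mathbb E\bar v_n$ the conditional mean from Step 1, the spread property yields

$$f(x;\vartheta_n,a)-f(x;\theta_0,a)=g_x\cdot\mathbb E\bar v_n+o_P(1).\tag{15}$$

*Step 4: the signal.* Put $Q=\frac\tau n\sum_{t<n}P^t$. Then $\|Q\|\le\tau$, $QA=I-P^n$ and $\mathbb E\bar v_n=NQ\bar Z(\theta_0)$. Continuity of $S$ gives

$$g_x\cdot\mathbb E\bar v_n=\mathbb E_{x'\sim\nu}\,b_{x'}\cdot\big(h^*(x')-h_0(x')\big)+o_P(1),$$

where

$$b_{x'}=NS_0(x')J_0(x')QJ_0(x)^\top a.$$

The matrix multiplying $a$ has bounded norm and depends only on $(\theta_0,U)$ and the inputs. By Proposition 4 and Taylor's theorem, for each $x'$,

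$$\big|b_{x'}\cdot(h^*-h_0-J_0\Delta)\big|\lesssim N^{-1/2}$$

outside an event of probability $N^{-2}$. On the events assumed above, the left side is always bounded by a constant. By Fubini's theorem its average over $x'$ is $o_P(1)$.

The right side of (15) is thus $g_x\cdot(I-P^n)\Delta+o_P(1)$. The same Taylor bound with head $a$ shows that the teacher's change at $x$ is $g_x\cdot\Delta+o_P(1)$. Consequently,

$$|f(x;\vartheta_n,a)-f(x;\theta^*,a)|\le R\,\|P^ng_x\|+o_P(1).\tag{16}$$

*Step 5: extrapolation.* Fix $\alpha\in L^2(\nu)$ and put $g_\alpha=\int\alpha(x')g_{x'}\,d\nu$. For a unit vector $q$, the inequality $S_0\succeq c_\phi I$ gives

$$|q\cdot P^ng_\alpha|\le\|\alpha\|\,\|a\|\big(\mathbb E_\nu\|J_0P^nq\|^2\big)^{1/2}\le2\|\alpha\|\left(\frac{\|P^nAP^n\|}{c_\phi}\right)^{1/2}.$$

Here $\|P^nAP^n\|\le\sup_{s\ge0}se^{-2\tau s}\le1/\tau$. Hence

$$\|P^ng_x\|\le\|g_x-g_\alpha\|+C_\phi\|\alpha\|/\sqrt\tau.$$

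By (3) and bounded convergence, $\|g_x-g_\alpha\|$ tends in probability to $\|\Theta_x-\int\alpha\Theta_{x'}\,d\nu\|_{\mathcal H}$. Taking $\alpha$ arbitrarily close to optimal in (16) proves part 1.

**2. (Completeness)** In $\mathcal H$, the orthogonal complement of the integrals $\int\alpha\Theta_{x'}\,d\nu$ consists of the functions that vanish $\nu$-almost everywhere. Therefore $\pi_\tau(x)\to0$ if all these functions vanish at $x$. They are continuous, so this holds on the support of $\nu$.

Now let $\phi=\mathrm{erf}$. For a Gaussian pair with common variance $v$ and covariance $s$, the recursions of Section A give, respectively,

$$\frac2\pi\arcsin\frac{2s}{1+2v}\qquad\text{and}\qquad\frac4\pi\big((1+2v)^2-4s^2\big)^{-1/2}.$$

The first formula is due to Williams (1997), and the second is its derivative in $s$. Both are power series in $s$ with nonnegative coefficients and radius $v+1/2>v$.

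By induction, $\Theta(x,x')=\sum_kb_k(x\cdot x')^k$ with $b_k\ge0$ and radius of convergence greater than one. Every element of $\mathcal H$ has the form $\sum_k\sqrt{b_k}\langle T_k,x^{\otimes k}\rangle$ with $\sum_k\|T_k\|^2<\infty$. This series converges uniformly on a complex ball of radius greater than one, so its sum is analytic. If it vanishes on a cap, it vanishes on the connected sphere. ∎

*Proof of Corollary 3.* Fix the label vector $y$ and take $c_t(F)=\lambda(y-F)$, where $\lambda$ is smaller than the reciprocal of the largest eigenvalue of $(\Theta(x_i,x_j))_{ij}$. By (11),

$$F_T-y=(I-\lambda\bar K)^T(\bar F_0-y)+o_P(1).$$

The matrix $\bar K$ has a positive definite limit, and $\bar F_0=O_P(1)$. For some fixed $T$, every teacher output is therefore within $1/4$ of its label with probability at least $1-\delta/3$.

Proposition 4 bounds $\|g\|$ by a constant when $\|a\|\le2\sqrt N$. Induction in (1) then gives $\|\theta^*-\theta_0\|=O_P(1)$. Choose $R$ so that this distance exceeds $R$ with probability at most $\delta/3$, and replace $\theta^*$ by $\theta_0$ on that event. Choose $\tau$ with $C_\phi R\,\pi_\tau(x_i)\le1/4$ for all $i$. These choices can be made uniformly over the $2^m$ label vectors. Theorem 2 gives the claim about the student.

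For every $y$, Theorem 1 gives

$$\mathbb P(\mathcal A(\theta^*,U)=y\mid y)\le\mathbb P(\mathcal A(\theta_0,U)=y)+o(1).$$

Averaging over $y$ gives $2^{-m}+o(1)$. ∎
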